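# Beyond 1/2-Approximation without Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Summarizing a data stream is often modeled as maximizing a monotone submodular function under a cardinality constraint. With one pass and little memory, the best approximation ratio is $1/2$ in adversarial order and $1-1/e$ in uniformly random order. Real streams are neither. Which arrival processes allow a ratio above $1/2$, and how far above? We answer this question, up to a universal constant, for every model of independent arrival times in which an adversary may also inject elements. The optimal ratio is $1/2+\Theta(1/L)$, where the *resolution* $L$ is the number of separate time intervals that the adversary can reliably aim at. In particular, arbitrarily weak jitter breaks the barrier. Our algorithm Rumba runs in polynomial time with memory nearly linear in the summary size. It evaluates infeasible sets, and we show that this is necessary. We also determine the exact optimal ratio when elements are hashed into $p$ adversarially ordered batches: one pass then matches the known $p$-pass guarantee $1-(p/(p+1))^p$.

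## 1. Introduction

A basic way to cope with a stream that is too large to store is to keep a summary of $k$ of its $n$ elements. The quality of a summary usually has diminishing returns, so the task is to maximize a monotone submodular function over sets of size at most $k$. Offline, Greedy attains the ratio $1-1/e$ (Nemhauser et al., 1978). In one pass, Sieve-Streaming attains $1/2-\varepsilon$ (Badanidiyuru et al., 2014).

Norouzi-Fard et al. (2018) showed that the order of the stream decides whether $1/2$ can be improved. In adversarial order it cannot, at least for algorithms that evaluate only feasible sets. In uniformly random order their algorithm Salsa exceeds $1/2$ by a small constant. Both extremes are now settled. Feldman et al. (2020) removed the restriction on queries from the lower bound. In random order the optimal ratio is $1-1/e$ (Agrawal et al., 2019; Liu et al., 2021).

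The motivation for Salsa, however, was data lying between these extremes, and its experiments used datasets that had not been shuffled. A typical stream has an arbitrary global structure and some local noise: records are delayed, buffered or hashed. Is such noise enough to go beyond $1/2$?

An *arrival model* is a nonempty family $\mathcal F$ of atomless probability distributions on $\mathbb R$, called *laws*. An adversary chooses the function and a law from $\mathcal F$ for each element, and the arrival times are drawn independently. As in Bradac et al. (2020) and Garg et al. (2020), the adversary may also *inject* elements with arbitrary laws, which do not count towards the optimum. A single law gives random order, and the family of all laws gives adversarial order.

The **resolution** of $\mathcal F$ is the supremum of the integers $L$ for which there are disjoint intervals $I_1,\dots,I_L$ and laws $\mu_1,\dots,\mu_L\in\mathcal F$ with
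$$\mu_j(I_j)\ge 1-1/L\qquad\text{for all } j.$$
Our main result says that this one number governs the problem.

**Theorem 1.1 (Main Theorem).** *There is a constant $c>0$ such that the following holds for every arrival model $\mathcal F$.*

*(a) If $\mathcal F$ has finite resolution $L$, then Rumba is a single-pass $(1/2+c/L)$-approximation for every $k$. It stores $O(L^2k\log 2k)$ elements and runs in polynomial time.*

*(b) If $\mathcal F$ has resolution at least $L$ and $k\ge k_0(L)$, then every single-pass algorithm with ratio above $1/2+16/L$ stores $\Omega(n/L^2)$ elements.*

Thus $1/2$ can be beaten exactly when the resolution is finite. For example, let the adversary choose a nominal time in $[0,1]$ for each element, and let $\sigma$ be small.

| Noise | Optimal ratio |
|---|---|
| uniform delay in $[0,\sigma]$ | $1/2+\Theta(\sigma)$ |
| Gaussian, standard deviation $\sigma$ | $1/2+\Theta(\sigma\sqrt{\log(1/\sigma)})$ |
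| Cauchy, scale $\sigma$ | $1/2+\Theta(\sqrt\sigma)$ |
| moved to a uniform time with probability $\sigma$ | $1/2+\Theta(\sigma)$ |

Independence and timestamps are not essential. Call a random order *$\delta$-unpredictable* if the following holds for every element $e$: conditioned on the order of the other elements, each interval of at most $\delta n$ positions contains $e$ with probability at most $1-\delta$. The uniform order is $1/2$-unpredictable.

**Theorem 1.2.** *On $\delta$-unpredictable orders, Rumba is a $(1/2+\Omega(\delta))$-approximation that stores $O(\delta^{-2}k\log 2k)$ elements. For $k\ge k_0(\delta)$, algorithms that store $o(n)$ elements have ratio at most $1/2+O(\delta)$ on some such order.*

Stronger noise admits an exact answer. Norouzi-Fard et al. (2018) gave a second way past $1/2$: with $p$ passes in adversarial order they obtain $1-(p/(p+1))^p-\varepsilon$. We show that each element needs to appear in just one of these passes, chosen at random. Let $\mathcal B_p$ consist of all laws that give mass $1/p$ to each *batch* $(i-1,i]$, $i=1,\dots,p$.

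**Theorem 1.3.** *Let $\varepsilon>0$ and $k\ge k_0(p,\varepsilon)$. The deterministic single-pass algorithm P-Batch is a $\left(1-(\frac p{p+1})^p-\varepsilon\right)$-approximation for $\mathcal B_p$. It stores $O_{p,\varepsilon}(k\log k)$ elements, evaluates only feasible sets and ignores timestamps. Every algorithm with ratio $1-(\frac p{p+1})^p+\varepsilon$ stores $\Omega_{k,p,\varepsilon}(n)$ elements.*

For instance, take any order, toss a coin for each element, and move the heads to the front. One pass now yields $5/9-\varepsilon$.

Finally, does it matter whether infeasible sets may be evaluated? In adversarial order it does not, but under noise it does. Define the *overlap* of $\mathcal F$ as
$$\kappa=\sup_{t}\ \inf_{\mu\in\mathcal F}\ \min\{\mu((-\infty,t]),\ \mu((t,\infty))\}.$$

**Theorem 1.4.** *Let $\mathcal F$ have overlap $\kappa$, and let $k\ge k_0(\varepsilon)$. P-Batch with $p=2$ has ratio $\frac{1+\kappa^2}{2+\kappa^2}-\varepsilon$. Every algorithm that evaluates only feasible sets and has ratio $1/2+\kappa+\varepsilon$ stores $\Omega(\varepsilon n)$ elements.*

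Uniform delays have overlap $0$. There, feasible queries give $1/2$ and unrestricted queries give $1/2+\Theta(\sigma)$.

The constant $c$ is small, and the memory of P-Batch is exponential in $\mathrm{poly}(p/\varepsilon)$. Our lower bounds count stored elements rather than bits. Those in Theorems 1.1 and 1.3 use injections. Those in Theorems 1.2 and 1.4 do not, and neither does the bound for uniform delays.

**Related work.** Earlier intermediate models weaken the uniformly random order. Guha and McGregor (2009) let a bounded adversary delay elements, Kesselheim et al. (2015) study non-uniform orders for secretary problems, and Chiplunkar et al. (2022) allow correlated arrivals. For our problem, Garg et al. (2020) obtain the ratio $0.55$ under injections and without timestamps, but the optimal elements must still be uniformly ordered. We know of no earlier guarantee above $1/2$ for a slightly perturbed adversarial order. Buchbinder et al. (2026) study random order under richer constraints. Hajiaghayi et al. (2026) show that small-memory algorithms with polynomially many queries need $\Theta(1/\varepsilon)$ adversarial passes for $1-1/e-\varepsilon$.

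The closest work in technique is that of Feldman et al. (2020). They showed that infeasible queries beat $1/2$ in two-player communication, and our hard instances build on their decoys, which cover a random part of the later optimal elements. Hiding a few planted elements from the oracle goes back to Nemhauser and Wolsey (1978). Thresholds on fractional solutions appear in Alaluf et al. (2022). Both of our analyses use the fact that deleting a rejected element does not change a run, as do Barbosa et al. (2015) and Agrawal et al. (2019). P-Batch combines a standard queue-based price (Neely, 2010) with the idea of Garg et al. (2020) of emulating an unknown subdivision of the stream.

## 2. Preliminaries

Let $f:2^V\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. Write $f(X|Y)=f(X\cup Y)-f(Y)$. We fix a set $\mathcal O$ of at most $k$ elements whose laws $\mu_o$ lie in $\mathcal F$, and put $\mathrm{OPT}=f(\mathcal O)$. An $\alpha$-approximation returns at most $k$ elements with expected value at least $\alpha\cdot\mathrm{OPT}$, for every such $\mathcal O$. Without injections this is the usual definition.

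The algorithm knows $k$, $n$ and $\mathcal F$, and sees arrival times. It does not know the law of any element. It may evaluate or output only sets of elements that it currently holds, including the arriving one. In the lower bounds, its time, queries and other memory are unlimited.

**Normalization.** Given a guess $0<v\le\mathrm{OPT}$, we replace $f$ by the monotone submodular function $\frac kv\min\{f,v\}$. Then
$$f(\mathcal O)=\max_S f(S)=k. \tag{1}$$
Appendix E shows that we may assume $v\ge(1-\varepsilon)\mathrm{OPT}$.

**Fractional solutions.** A *list* $x$ is a sequence of pairs $(e,w)$ with weights $w\in[0,1]$, and $|x|$ is its total weight. Activate each pair independently with probability $w$, and let $\mathsf R(x)$ be the set of activated elements. Put $F(x)=\mathbb E f(\mathsf R(x))$ and $F(e|x)=\mathbb E f(e|\mathsf R(x))$. Appending $(e,w)$ raises $F$ by $wF(e|x)$, and marginals only decrease as $x$ grows.

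We write $+$ for concatenation. A set $J$ stands for the list of its elements with weight $1$, and $\theta J$ for the same list with weight $\theta$. We use two standard facts.

**Fact 2.1** (Feige et al., 2011). $F(x+\theta J)\ge(1-\theta)F(x)+\theta F(x+J)$.

**Fact 2.2** (Calinescu et al., 2011). *If $|x|\le k$, then $x$ can be rounded in polynomial time to a random set of at most $k$ of its elements with expected value at least $F(x)$.*

## 3. Overview of Rumba

This section describes Rumba (Restarted sieves Under Mildly Blurred Arrivals). The full analysis is in Appendix A. The algorithm cuts the stream into $W=O(L)$ consecutive *windows*, so that no optimal element is nearly certain to fall into any one of them.

Under (1), the usual threshold rule accepts elements with marginal gain at least $\tau\approx1/2$. If it does not fill its budget, its analysis loses $\tau$ for each optimal element. To beat $1/2$ we need a discount on this loss.

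The marginal gain of an element $o\in\mathcal O$ drops below $\tau$ in some *critical* window. If $o$ arrives before that window, it is accepted. To profit from later arrivals, we start a new *side set* $J$ in every window. It collects elements that narrowly miss the threshold and still have a large marginal gain with respect to $J$. Since $J$ may hold up to $4k$ elements, they enter the solution only with a small weight $\theta$.

If a later side set would reject $o$, then either the marginal gain of $o$ has dropped further, or $J$ contains much of the value of $o$. Both cases give a discount of $\Omega(\theta)$, the second by Fact 2.1. Otherwise $o$ is stored unless it arrives in its critical window, and the noise prevents the adversary from ensuring that. A final scan of the stored elements gives a constant discount for each stored optimal element.

The side sets have total weight $O(W\theta k)$ and miss the threshold by $O(\theta)$. So they cost $O(W\theta^2k)$ and gain $\Omega(\theta k)$, which suggests $\theta=\Theta(1/W)$. We set
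$$\theta=\frac1{100W},\qquad\gamma=\frac\theta{16},\qquad\tau=\frac12+\gamma .$$

**Algorithm 1** Rumba, main procedure
```
x := empty list
for each window
    J := ∅
    for each element e of the window
        if F(e|x) ≥ τ
            append (e,1) to x
        else if F(e|x) ≥ τ − θ/4 and f(e|J) ≥ 1/4
            append (e,θ) to x;  J := J ∪ {e}
for each element e stored in x            (final scan)
    if F(e|x) ≥ 3/8, append (e,1) to x
cut x down to its prefix of weight min{k,|x|}; round it
```

The cut may reduce the weight of the last remaining pair. In parallel, Rumba runs a simple procedure for small $k$ (Appendix A.2), and it returns the better set.

## 4. P-Batch Algorithm

In this section we prove the algorithmic parts of Theorems 1.3 and 1.4. Let $\varepsilon\le1/4$ and $K=\lfloor(1-2\varepsilon)k\rfloor$, and assume $K\ge\varepsilon^{-4}$. By submodularity, $\mathcal O$ has a subset of at most $K$ elements with value at least $(1-3\varepsilon)\mathrm{OPT}$. We replace $\mathcal O$ by this subset and normalize as in (1), with $K$ in place of $k$. Put
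$$R=\lceil p/\varepsilon^4\rceil+p,\qquad h=\frac K{R-p},\qquad\beta=\frac1{\varepsilon^3K},\qquad\eta=\frac{\varepsilon K}R .$$

A *schedule* is a sequence $a_1,\dots,a_R$ of multiples of $\eta$ in $[0,K]$. P-Batch runs Algorithm 2 in parallel for all $O_{p,\varepsilon}(1)$ schedules and returns the best set.

**Algorithm 2** P-Batch, one schedule
```
S := ∅;  z := 0
for stage r = 1,…,R
    while f(S) < a_r and the stream is not exhausted
        read the next element e
        if f(e|S) ≥ 1/ε, add e to S                      (heavy)
        else if f(e|S) ≥ ε + βz, add e to S; z := z+1    (light)
    z := max{z − h, 0}
return S
```

A light pick requires $\beta z<1/\varepsilon$, so $z\le\varepsilon^2K+1$ at all times. Hence there are at most $Rh+\varepsilon^2K+1$ light picks. There are at most $\varepsilon K$ heavy picks, since $f\le K$. So $|S|\le(1+2\varepsilon)K<k$, and all queries are feasible.

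**Lemma 4.1.** *Fix times $-\infty=c_0<c_1<\dots<c_p=\infty$. There are random sets $\emptyset=A_0\subseteq\dots\subseteq A_p$ such that the output has value at least $f(A_p)-\varepsilon K$ and, for each $i$,*
$$\mathbb E f(A_i)-\mathbb E f(A_{i-1})\ge\sum_{o\in\mathcal O}\mu_o((c_{i-1},c_i])\,\mathbb E f(o|A_i)-7\varepsilon K .$$

*Proof.* Refine the given partition into $R$ intervals $I_r=(t_{r-1},t_r]$ with $\sum_o\mu_o(I_r)\le h$. This is possible because the laws are atomless.

We choose a schedule inductively, as a function of the stream. Suppose that the first $r-1$ stages have read no element after time $t_{r-1}$. *Trial $r$* continues from their final state and applies the loop body to all unread elements up to time $t_r$, ignoring the target. Let it end with set $T_r$ and counter $\tilde z_r$. Set $a_r=\eta\lfloor f(T_r)/\eta\rfloor$.

Stage $r$ then performs a prefix of the trial. It ends with a set $S_r\subseteq T_r$ and a counter $z_r$ satisfying
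$$f(S_r)\ge f(T_r)-\eta,\qquad z_r\le(\tilde z_r-h)^+ .$$
Put $U_r=T_1\cup\dots\cup T_r$ and $\pi_r=\varepsilon+\beta\tilde z_r$, and define the potential $Y_r=f(S_r)-\beta z_r^2/2$. Submodularity gives $f(U_r)\le f(S_r)+r\eta\le f(S_r)+\varepsilon K$. Also $\beta z_r^2/2\le2\varepsilon K$. Hence
$$Y_r\le f(U_r)\le Y_r+3\varepsilon K. \tag{2}$$

The *surplus* of a heavy pick is its marginal gain. The surplus of a light pick is its marginal gain minus the current price $\varepsilon+\beta z$. Let $s_r$ be the total surplus in trial $r$. As $\beta/2\le\varepsilon$, each pick raises $f(S)-\beta z^2/2$ by at least its surplus. Moreover, $z^2-((z-h)^+)^2\ge2zh-h^2$ and $\beta h\le\varepsilon$. Therefore
$$Y_r-Y_{r-1}\ge s_r+h\pi_r-2\varepsilon h-\eta. \tag{3}$$

We claim that
$$\mathbb E s_r\ge\sum_o\mu_o(I_r)\,\mathbb E\,(f(o|U_r)-\pi_r)^+ . \tag{4}$$
Fix $o$ and the times of all other elements. Carry out the construction with $o$ deleted, obtaining $U'_r$ and $\pi'_r$, and let $d=(f(o|U'_r)-\pi'_r)^+$.

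If $o$ arrives in $I_r$, the construction is unchanged until trial $r$ reads $o$. At that moment the marginal gain of $o$ is at least $f(o|U'_r)$ and the price is at most $\pi'_r$. So $o$ contributes at least $d$ to $s_r$.

On the other hand, $(f(o|U_r)-\pi_r)^+\le d$ whenever $o$ arrives. Indeed, either one of the first $r$ trials picks $o$, and the left side is $0$, or none does, and the two constructions agree. This proves (4).

Since $h\ge\sum_o\mu_o(I_r)$, inequalities (3) and (4) give
$$\mathbb E[Y_r-Y_{r-1}]\ge\sum_o\mu_o(I_r)\,\mathbb E f(o|U_r)-2\varepsilon h-\eta .$$
Let $A_i=U_r$ where $t_r=c_i$. Sum over the intervals inside $(c_{i-1},c_i]$, for which $f(o|U_r)\ge f(o|A_i)$. The lemma follows from (2) and $R(2\varepsilon h+\eta)\le4\varepsilon K$. ∎

Put $g_i=1-\mathbb E f(A_i)/K$. By submodularity, $\sum_o\mathbb E f(o|A_i)\ge Kg_i$.

*The ratio in Theorem 1.3.* Take $c_i=i$ for $0<i<p$. The lemma gives $g_{i-1}-g_i\ge g_i/p-7\varepsilon$. As $g_0=1$, we get $g_p\le(p/(p+1))^p+7p\varepsilon$.

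*The ratio in Theorem 1.4.* Take $p=2$ and $\kappa'=(\kappa-\varepsilon)^+$. Choose $c_1$ so that every law in $\mathcal F$ has mass at least $\kappa'$ on each side of it. The inequality for $i=2$ gives $g_1\ge(1+\kappa')g_2-7\varepsilon$. Adding the inequalities for $i=1,2$ and using $f(o|A_1)\ge f(o|A_2)$ gives
$$1-g_2\ge\kappa'g_1+(1-\kappa')g_2-14\varepsilon\ge(1+\kappa'^2)g_2-21\varepsilon .$$
Thus $g_2\le1/(2+\kappa^2)+O(\varepsilon)$.

In both cases, rescaling $\varepsilon$ completes the proof. ∎

## 5. Conclusion

The resolution of an arrival model determines, up to a constant factor, how far one pass can go beyond $1/2$. The overlap determines whether feasible queries suffice to do so. For random batches, the number of batches plays the role of the number of passes. The leading constant in Theorem 1.1 remains open, even for uniform delays. We also do not determine how much can be gained for noise with unbounded support when injections are forbidden.

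## A. Analysis of the Algorithm

Consider a random stream divided into $W$ consecutive windows, possibly empty, whose boundaries the algorithm sees. For each $o\in\mathcal O$, let $\omega_o$ be a random variable that determines the order and the windows of all other elements.

**Definition A.1.** An element $o\in\mathcal O$ is *pinned* if, given $\omega_o$, some window contains $o$ with probability more than $1-1/W$. The stream is *$W$-spread* if the expected number of pinned elements is at most $k/8$.

**Theorem A.2.** *On a $W$-spread stream, Rumba is a $(1/2+10^{-5}/W)$-approximation. It stores $O(W^2k\log2k)$ elements and runs in polynomial time.*

We assume (1), and until Appendix A.3 we assume exact access to $F$.

### A.1 General case

Let $x_j$ be the list and $J_j$ the side set at the end of window $j$, with $x_0$ empty. Let $x=x_W$, let $x^+$ be the list after the final scan, and let $\hat x$ be the prefix that is rounded. Since $f\le k$, we have $|J_j|\le4k$.

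We classify the elements $o\in\mathcal O$ as follows.

- Window $j$ *covers* $o$ if $F(o|x_{j-1})<\tau$ and $f(o|J_j)<1/4$.
- $o$ is *settled* if some window covers it or $F(o|x)<\tau-\theta/4$.
- $o$ is *stored* if it occurs in $x$.
- $o$ is *lost* if it is neither settled nor stored.

Let $N$ be the number of stored elements of $\mathcal O$, and $\Lambda$ the number of lost ones. The first lemma uses no randomness.

**Lemma A.3.** *If $\Lambda\le k/2$ or $N\ge\theta k$, then $F(\hat x)\ge(1/2+\gamma/6)k$.*

*Proof.* The pairs of weight $\theta$ have total weight at most $4W\theta k$, and their marginals fall short of $\tau$ by at most $\theta/4$. So every prefix $y$ of $x$ satisfies
$$F(y)\ge\tau|y|-W\theta^2k\ge\tau|y|-\gamma k/6. \tag{5}$$
Every element either failed the first test or was appended with weight $1$. So $F(e|x)<\tau$ for all $e$, and
$$F(x)\ge k-\sum_{o}F(o|x)\ge(1-\tau)k. \tag{6}$$

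**Case $|x|\ge k$.** Apply (5) to $\hat x$.

**Case $|x|<k\le|x^+|$.** Let $u=k-|x|$. Averaging (5) and (6) with weights $2/3$ and $1/3$ gives
$$F(x)\ge(1/2+\gamma/6)k-2\tau u/3 .$$
The next $u$ units of weight add at least $3u/8\ge2\tau u/3$.

**Case $|x^+|<k$.** Here $\hat x=x^+$. Let $C_j$ consist of the elements of $\mathcal O$ that are not stored and are first covered by window $j$. Let $Q_j=\mathcal O\setminus(C_1\cup\dots\cup C_j)$. By the definition of covering and submodularity,
$$\begin{aligned}F(x_{j-1}+Q_j)&\ge F(x_{j-1}+Q_{j-1})-\tau|C_j|,\\ F(x_{j-1}+Q_j+J_j)&\ge F(x_{j-1}+Q_{j-1})-|C_j|/4 .\end{aligned}$$
The list $x_j$ contains $x_{j-1}+\theta J_j$, and $(1-\theta)\tau+\theta/4\le\tau-\theta/4$. So Fact 2.1 gives
$$F(x_j+Q_j)\ge F(x_{j-1}+Q_{j-1})-(\tau-\theta/4)|C_j| .$$
Start from $F(x_0+Q_0)=k$, sum over $j$, and then remove $Q_W$:
$$F(x^+)\ge k-(\tau-\theta/4)\sum_j|C_j|-\sum_{o\in Q_W}F(o|x^+).$$

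Each element of $\mathcal O$ is charged once in this bound. A lost element is charged at most $\tau$. A stored element lies in $Q_W$, and the final scan ensures that its charge is at most $3/8\le\tau-1/8$. Every element that is not lost is charged at most $\tau-\theta/4$.

Under either hypothesis, the total charge is therefore at most $\tau k-\theta k/8=(1/2-\gamma)k$. Hence $F(x^+)\ge(1/2+\gamma)k$. ∎

**Lemma A.4.** *If the stream is $W$-spread and $k\ge10W$, then $\mathbb P[\Lambda>k/2\text{ and }N<\theta k]\le0.47$.*

*Proof.* Let $m=\lceil\theta k\rceil$ and fix $o\in\mathcal O$. The run with $o$ deleted is determined by $\omega_o$. Denote its lists by $x'_j$ and its side sets by $J'_j$. Let $E_o$ be the event that $o$ is not pinned, that $o$ is not settled with respect to this run, and that this run stores fewer than $m$ elements of $\mathcal O$. This event is determined by $\omega_o$.

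Condition on a value of $\omega_o$ in $E_o$. Let $j$ be the first window with $F(o|x'_j)<\tau$, or $j=W$ if there is none. The real run agrees with the deleted run until $o$ arrives. Suppose that $o$ arrives in window $i\ne j$.

- If $i<j$, its marginal is at least $F(o|x'_i)\ge\tau$, so it is stored.
- If $i>j$, then $F(o|x'_{i-1})<\tau$. As $o$ is not settled, $f(o|J'_i)\ge1/4$ and $F(o|x'_W)\ge\tau-\theta/4$. Both bounds also hold when $o$ arrives, so it is stored.

Since $o$ is not pinned, it arrives outside window $j$ with probability at least $1/W$. It is then among the first $m$ elements of $\mathcal O$ to be stored. At most $m$ elements have that property, so $\sum_o\mathbb P[E_o]\le Wm$.

If $o$ is lost, then it was rejected and the two runs coincide. If in addition $N<m$, then $E_o$ holds or $o$ is pinned. Thus
$$\mathbb E[\Lambda\cdot\mathbf 1_{N<m}]\le Wm+k/8 .$$
By Markov's inequality, the probability in question is at most $2W\theta+2W/k+1/4\le0.47$. ∎

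### A.2 Small-$k$ case

The second procedure maintains two sets $S$ and $T$. It adds $e$ to $S$ if $|S|<k$ and $f(e|S)\ge\frac12+\frac1{64k}$. It adds $e$ to $T$ if $f(e|T)\ge1/4$. It returns $S$ if $|S|=k$, and otherwise the best set $S\cup\{e\}$ with $e\in T$.

**Lemma A.5.** *In every order, this procedure obtains value at least $k/2+1/64$.*

*Proof.* This is clear if $|S|=k$ or $f(S)>5k/8$. Otherwise, as in (6), $f(S)\ge k/2-1/64$ and $f(T)\ge3k/4$. Since $f(T|S)\ge k/8$ and $|T|\le4k$, some $e\in T$ has $f(e|S)\ge1/32$. ∎

### A.3 Proof of the main theorem

*Proof of Theorem A.2.* We first remove exact access to $F$. Let $\xi=\gamma/12$. We estimate each $F(e|x)$ by an average of $O(k^2\xi^{-2}\log2n)$ samples, shifted up by $\xi/2$, using independent random bits attached to $e$. By Hoeffding's inequality, with probability at least $0.99$ every estimate lies in $[F(e|x),F(e|x)+\xi]$.

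Consider the idealized run in which each inaccurate estimate is replaced by the true value. A test is still passed whenever the true marginal reaches its threshold. Lemma A.4 uses nothing more, once the random bits are included in $\omega_o$. In Lemma A.3, each unit of weight in $\hat x$ loses at most $\xi$.

So for $k\ge10W$ we have $F(\hat x)\ge(1/2+\gamma/12)k$ with probability at least $1/2$. Lemma A.5 always gives value $k/2$. By Fact 2.2, the expected value is at least
$$\left(\frac12+\frac{\gamma}{24}\right)k=\left(\frac12+\frac1{38400W}\right)k .$$
For $k<10W$, Lemma A.5 alone gives this bound.

One run stores $O(Wk)$ elements. Applying Appendix E with $\varepsilon=10^{-5}/W$ finishes the proof. ∎

*Proof of Theorem 1.1(a).* For each $\mu\in\mathcal F$, choose a compact interval that leaves mass exactly $1/(2L+2)$ on each side. No $L+1$ of these intervals are pairwise disjoint, since the resolution is $L$.

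It follows by induction on $L$ that some $L$ points meet all the intervals. Indeed, let $t$ be the infimum of the right endpoints. The intervals with left endpoint at most $t$ contain $t$. Any finite set of the remaining intervals lies entirely to the right of some interval of the family. So no $L$ of the remaining intervals are pairwise disjoint.

Use these points as window boundaries, and add empty windows to reach $W=2L+2$. Every law in $\mathcal F$ has mass at least $1/W$ on both sides of some boundary. Let $\omega_o$ be the arrival times of all other elements. By independence, no element is pinned, and Theorem A.2 applies. ∎

*Proof of Theorem 1.2, algorithm.* If $\delta n<200$, store everything and run Greedy. Otherwise, mark each element independently with probability $4/(\delta n)$. Let $W=\lceil100/\delta\rceil$, and end a window after each of the first $W-1$ marked elements. Let $\omega_o$ consist of all marks, the order of the other elements and, if $o$ is marked, its position.

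Given the order of the other elements, let $P$ be the position of $o$. Let $a$ be smallest with $\mathbb P[P\le a]\ge\delta/2$, and let $b$ be largest with $\mathbb P[P\ge b]\ge\delta/2$. Then $\mathbb P[a\le P\le b]>1-\delta$, so $b-a>\delta n-1$.

Suppose that $o$ is unmarked and that a window ends at one of the other elements ranked $a,\dots,b-1$ among them. Then $o$ falls on each side of this boundary with probability at least $\delta/2\ge1/W$, so it is not pinned.

Hence $o$ is pinned only if it is marked, none of those $b-a$ elements is marked, or there are at least $W$ marks. These events have probabilities at most $0.02$, $0.02$ and $0.04$. The stream is therefore $W$-spread. ∎

## B. Impossibility Result for Streams of High Resolution

We prove Theorem 1.1(b). We may assume $L\ge32$, since otherwise $1/2+16/L>1$. Take intervals $I_1,\dots,I_L$, ordered from left to right, and laws with $\mu_j(I_j)\ge1-1/L$. The difficulty is that some optimal elements arrive far too early. The function must prevent them from exposing the others.

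**The instance.** Let $\lambda=3/L$ and $q_j=1/(L-j+1)$, so that $\prod_{i\le j}(1-q_i)=1-j/L$. Define the concave function
$$G(x)=1-\frac1L\sum_{j=1}^L\exp\Big(-\sum_{i\le j}q_ix_i\Big).$$
Let $g_j=\partial_jG(\mathbf 1)>0$, $g=\sum_jg_j$ and $k_j=\lfloor kg_j/g\rfloor$.

The ground set consists of blocks $B_1,\dots,B_L$, each of size $N\ge2k$. In $B_j$, a uniformly random set of $k_j$ elements is *planted*, and the rest are *decoys*. The planted elements form $\mathcal O$. Those in $B_j$ have law $\mu_j$. The decoys in $B_j$ have law $\mu_j$ conditioned on $I_j$. If $\mu_j(I_j)=1$ for all $j$, nothing is injected.

For $y,u\in[0,1]$, write $\bar y=\min\{y,\lambda\}$ and $\bar u=\min\{u,\lambda\}$. With $q=q_j$, put
$$\psi_j(y,u)=e^{-q\bar y}\big(1-(1-q)\bar u\big)-e^{-q\lambda}\Big[q\big(1-(1-q)\lambda\big)(y-\bar y)+(1-q)(u-\bar u)\Big].$$
Suppose that $S$ contains $x_jk_j$ decoys and $y_jk_j$ planted elements of $B_j$. Define $f_{L+1}=0$,
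$$f_j(S)=1-e^{-q_jx_j}\,\psi_j\big(y_j,f_{j+1}(S)\big),\qquad f=f_1 .$$

**Lemma B.1.** *The function $f$ is normalized, monotone, submodular and at most $1$. For large $k$ it has the following properties.*

1. *$f(\mathcal O)\ge1-2\lambda$.*
2. *If $x_i=0$ and $y_i\le\lambda$ for all $i\ge j$, then $f_j(S)\le\lambda$.*
3. *If $y_j\le\lambda$ and $f_{j+1}(S)\le\lambda$, then $f_j(S)=1-e^{-q_j|S\cap B_j|/k_j}\big(1-(1-q_j)f_{j+1}(S)\big)$.*
4. *Every set of at most $k$ decoys has value at most $1/2+3/(2L)$.*

*Proof.* The function $\psi=\psi_j$ is continuous, and
$$-\partial_y\psi=\begin{cases}qe^{-qy}(1-(1-q)\bar u)&y<\lambda,\\ qe^{-q\lambda}(1-(1-q)\lambda)&y>\lambda,\end{cases}\qquad-\partial_u\psi=\begin{cases}(1-q)e^{-q\bar y}&u<\lambda,\\(1-q)e^{-q\lambda}&u>\lambda.\end{cases}$$
These quantities lie in $[0,q]$ and $[0,1-q]$, respectively, and both are non-increasing in $y$ and in $u$. Also $\psi(0,0)=1$ and
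$$\psi(1,1)=qe^{-q\lambda}\big[1-(1-(1-q)\lambda)(1-\lambda)\big]\in[0,2q\lambda].$$

So $\Phi(x,y,u)=1-e^{-qx}\psi(y,u)$ takes values in $[0,1]$. Its partial derivatives are non-negative and non-increasing in every argument. Hence $\Phi(z+\Delta)-\Phi(z)$ is non-increasing in $z$ and non-decreasing in $\Delta\ge0$. Substituting monotone submodular functions into $\Phi$ thus gives a monotone submodular function. The first assertion follows by downward induction on $j$.

The derivative bounds give
$$\psi(1,u)\le2q\lambda+(1-q)(1-u),\qquad\psi(y,u)\ge1-qy-(1-q)u .$$
Since $q_L=1$, these imply items 1 and 2 by downward induction. Item 3 follows from the definition.

For a set of decoys, the second bound gives
$$1-f_j\ge e^{-q_jx_j}\big(q_j+(1-q_j)(1-f_{j+1})\big),$$
which unrolls to $f(S)\le G(x)$. From $e^{-q}\ge1-q$ we get
$$G(\mathbf 1)\le1-\frac1L\sum_j\Big(1-\frac jL\Big)=\frac12+\frac1{2L}.$$
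Concavity gives $g\le G(\mathbf 1)-G(0)\le1$. For large $k$ we have $g_j/k_j\le(1+1/L)g/k$, so $\sum_jg_jx_j\le(1+1/L)g$. Therefore
$$G(x)\le G(\mathbf 1)+\sum_jg_j(x_j-1)\le G(\mathbf 1)+1/L,$$
which proves item 4. ∎

**Lemma B.2.** *Suppose that an algorithm holds at most $s\le N/(22L)$ elements. With probability $1-o(1)$ as $k\to\infty$, uniformly in $N$, its output has $y_j\le\lambda$ for all $j$.*

*Proof.* Call an element of $B_j$ *punctual* if it arrives in $I_j$. All decoys are punctual. By a Chernoff bound, with probability $1-o(1)$ each $B_j$ has at most $2k_j/L$ unpunctual elements. Assume this. It suffices to show that, with probability $1-o(1)$, the algorithm never holds more than $k_j/L$ punctual planted elements of $B_j$.

Fix $j$. Condition on the algorithm's coins, all arrival times, and the planted sets of the other blocks. The punctual planted elements of $B_j$ form a uniformly random subset, of a fixed size at most $k_j$, of its $N'\ge N/2$ punctual elements. The run before $I_j$ does not depend on this subset.

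During $I_j$, only unpunctual elements of later blocks are available. So every query has $f_{j+1}\le\lambda$ by item 2. Consider the *blind* run, in which $f_j$ is computed during $I_j$ by the formula in item 3. It does not depend on the random subset. It agrees with the real run until the algorithm first holds more than $k_j/L$ elements of that subset.

This can first happen only when one of these elements arrives while $t=\lfloor k_j/L\rfloor$ others are held. For large $k$ we have $t\ge k_j/(2L)$. A union bound over the arrivals in the blind run bounds the probability by
$$N'\cdot\frac{k_j}{N'}\binom{k_j}t\Big(\frac s{N'}\Big)^t\le k_j\Big(\frac{4eLs}N\Big)^t\le k_j2^{-t}=o(1).\qquad∎$$

By subadditivity and items 2 and 4, the expected output value is at most
$$\frac12+\frac3{2L}+\lambda+o(1)\le\frac12+\frac5L .$$
This bound also holds for some fixed choice of the planted sets. By item 1, the ratio on that instance is at most
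$$\frac{1/2+5/L}{1-6/L}\le\frac12+\frac{16}L .$$
Since $n=LN$, this proves Theorem 1.1(b).

For the lower bound in Theorem 1.2, take $L=\lfloor1/(2\delta)\rfloor$ and let $\mu_j$ be uniform on $(j-1,j]$. The stream is a concatenation of $L$ shuffled blocks. Given the order of the others, each element is uniform over $N\ge2\delta n$ positions, so the order is $\delta$-unpredictable. ∎

## C. Hard Example for Random Batches

We prove the lower bound in Theorem 1.3. Fix a small $q\le1/2$ and let $N=\lfloor k^{1/p}\rfloor$.

**The function.** Let $\Omega$ be the set of integer intervals $[s,t]$ that meet $[N]=\{1,\dots,N\}$. Give $[s,t]$ the probability
$$P(s,t)=wq(1-q)^{t-s},\qquad w=\frac1{N-1+1/q}.$$
There are $N+\ell-1$ intervals of length $\ell=t-s+1$, so these probabilities sum to $1$. Note that $kw^p\le1$. For $j\in[N]$ and $s\le j$,
$$\mathbb P[t=j]=w,\qquad P(s,j)=q\sum_{t\ge j}P(s,t). \tag{7}$$

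Draw independent intervals $[s_1,t_1],\dots,[s_p,t_p]$ from $P$. Each element $e$ has a function $c_e:\Omega^p\to[0,1]$, and
$$f(S)=\mathbb E\Big[1-\prod_{e\in S}(1-c_e)\Big].$$
This function is monotone and submodular. There are two kinds of elements.

- For each $(j_1,\dots,j_p)\in[N]^p$ there is a *planted* element with $c_e=\mathbf 1[t_l=j_l\text{ for all }l]$.
- For each *type* $(j_1,\dots,j_i)\in[N]^i$, $1\le i\le p$, there are $M$ *decoys* with $c_e=qw^{p-i}\mathbf 1_A$, where
$$A=\{t_l=j_l\text{ for all }l<i,\ \ s_i\le j_i\le t_i\}.$$

The planted elements form $\mathcal O$, and $f(\mathcal O)=(Nw)^p\to1$ as $k\to\infty$.

**The stream.** Divide batch $i$ into slots, one for each type of length $i$, in lexicographic order. Decoys are injected at uniform times in their slots. The planted element $(j_1,\dots,j_p)$ chooses a uniform $i\in[p]$ and arrives at a uniform time in slot $(j_1,\dots,j_i)$. Its law lies in $\mathcal B_p$. The names of all elements are randomly permuted.

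**Claim C.1.** *An algorithm that holds at most $m$ elements outputs only decoys with probability at least $1-2k^2m/M$.*

*Proof.* Fix a slot $(j_1,\dots,j_i)$ and a set $S$ of decoys from this and earlier slots. Let $o$ be a planted element with this prefix, and let $d$ be a new decoy of this type. Both $c_o$ and $c_d$ vanish outside the event $A$ of this type.

On $A$, the product $\prod_{e\in S}(1-c_e)$ depends only on $s_i$ and the first $i-1$ intervals. Indeed, shorter types depend only on those intervals. A type $(j_1,\dots,j_{i-1},j')$ with $j'\le j_i$ tests only whether $s_i\le j'$. The other types of length $i$ that occur in $S$ vanish on $A$. By (7), $f(o|S)=f(d|S)$.

Condition on the algorithm's coins and on the slot of each planted element. Consider the blind run in which every element is treated as a decoy of its slot. Given this run, the planted elements occupy uniformly random positions within their slots.

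So a given planted element is held at the end of its slot with probability at most $m/M$. The same bound applies to its being held when another given planted element of that slot arrives. Suppose that none of these at most $2k^2$ events occurs. Then every query contains at most one planted element, and that element belongs to the current slot. Hence the real and blind runs agree, and the output contains only decoys. ∎

**Claim C.2.** *Let $\alpha=\mathbb E e^{-q\ell/p}$, where $\ell\ge1$ is geometric with parameter $q$. Every set $S$ of at most $k$ decoys has $f(S)\le1-\alpha^p+2q+o(1)$ as $k\to\infty$.*

*Proof.* Let $\ell_i=t_i-s_i+1$, and put
$$X=\frac qp\sum_i\ell_i,\qquad Z=\frac1{1-q}\sum_{e\in S}c_e .$$
For $0\le c\le q$ we have $1-c\ge e^{-c/(1-q)}$. Using the tangent to $1-e^{-Z}$ at $X$,
$$f(S)\le\mathbb E[1-e^{-Z}]\le1-\mathbb E[(1+X)e^{-X}]+\mathbb E[Ze^{-X}].$$

Let $b=\mathbb E[q\ell e^{-q\ell/p}]\le1$. As $N\to\infty$, the law of each $\ell_i$ tends to that of $\ell$. Hence
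$$\mathbb E[(1+X)e^{-X}]=\alpha^p+\alpha^{p-1}b+o(1).$$
Exactly one interval of length $\ell$ ends at a given $j\in[N]$, and exactly $\ell$ contain it. So a decoy whose type has length $i$ satisfies
$$\mathbb E[c_ee^{-X}]=w^{p-i}\,(w\alpha)^{i-1}\,(wb)\,(\alpha+o(1))^{p-i}=w^p\big(\alpha^{p-1}b+o(1)\big).$$
As $kw^p\le1$, we get $\mathbb E[Ze^{-X}]\le\alpha^{p-1}b/(1-q)+o(1)$. The claim follows. ∎

Finally,
$$\alpha=\frac{qe^{-q/p}}{1-(1-q)e^{-q/p}}\longrightarrow\frac p{p+1}\qquad\text{as }q\to0 .$$
Choose $q$ small and then $k$ large. By the two claims, the ratio $1-(p/(p+1))^p+\varepsilon$ requires $m=\Omega(\varepsilon M/k^2)$. Since $n\le k+pkM$, this proves the lower bound. ∎

## D. Impossibility Result for Feasible Queries

We prove the lower bound in Theorem 1.4, using the function from Theorem 1.1 of Norouzi-Fard et al. (2018). We may assume $\kappa'=\kappa+\varepsilon/3<1/2$.

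For $\mu\in\mathcal F$, consider the compact interval $\{t:\kappa'\le\mu((-\infty,t])\le1-\kappa'\}$. These intervals have no common point, so two of them are disjoint. This gives a time $t$ and laws $\mu,\mu'\in\mathcal F$ with $\mu((t,\infty))<\kappa'$ and $\mu'((-\infty,t])<\kappa'$.

Take $n-1$ elements with law $\mu$, and let $P$ be a uniformly random set of $k-1$ of them. Add one element $w$ with law $\mu'$. Define
$$f(S)=|S\cap P|+\min\big\{k,\ |S\setminus(P\cup\{w\})|+k\cdot\mathbf 1_{w\in S}\big\}.$$
This function is monotone and submodular. It satisfies $f(P\cup\{w\})=2k-1$ and $f(S)\le k+|S\cap P|$.

Every feasible set without $w$ has value $|S|$. So if $w$ arrives after $t$, the at most $s$ elements held at time $t$ are independent of $P$. The output can otherwise contain a given element of $P$ only if that element arrives after $t$ or $w$ arrives by time $t$. Hence the output $S$ satisfies
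$$\mathbb E|S\cap P|\le(k-1)\Big(2\kappa'+\frac s{n-1}\Big).$$
The ratio is at most $\frac k{2k-1}+\kappa'+\frac s{2(n-1)}$. For $k\ge2/\varepsilon$, reaching $1/2+\kappa+\varepsilon$ requires $s=\Omega(\varepsilon n)$. ∎

## E. Removing the Assumption that OPT is Known

We use the guessing method of Badanidiyuru et al. (2014). With guess $v$, each of our procedures rejects every element with $f(\{e\})<\zeta v/k$. Here $\zeta=1/4$ for Rumba and $\zeta=\varepsilon$ for P-Batch.

Let $m$ be the largest singleton value seen so far, including the arriving element. We keep that singleton, and one copy of the procedure for each power $v$ of $1+\varepsilon$ in $[m,km/\zeta]$. A copy that is created late would have rejected all earlier elements, so it behaves as if it had run from the start. At the end we return the best available set.

Let $v^*$ be the largest power of $1+\varepsilon$ that is at most $f(\mathcal O)$. At the end, $v^*\le km$. So either the copy for $v^*$ is present, or the stored singleton has value above $v^*$. In both cases the guarantee for $v^*$ holds. The ratio loses a factor of at most $1+\varepsilon$, and the memory grows by a factor of $O(\varepsilon^{-1}\log(k/\zeta))$. ∎
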